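# An Energy Balance Proof for Spectral Diffusivity Estimation in Semilinear SPDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusivity estimation from the first $N$ Fourier modes of a semilinear stochastic partial differential equation with additive diagonal noise is revisited. A short proof is given of the main theorem on the spectral approach in G. Pasemann's dissertation. The theorem assumes polynomial eigenvalue growth, a nonlinearity of lower order, some a priori spatial regularity and a lower bound on a contrast parameter. It states that three estimators of maximum likelihood type are strongly consistent and that one of them is asymptotically normal. The other two are asymptotically normal if the order of the nonlinearity is low enough, and converge almost surely at a polynomial rate otherwise.

The proof reads the size of the observed Fisher information off Itô's formula for the energy. It needs no comparison with the linearized equation, no Gaussian covariance calculation and no law of large numbers.

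# 1 Introduction

Consider the evolution equation

$$
dX_t=\theta AX_t\,dt+F(X)(t)\,dt+\sigma(-A)^{-\gamma}dW_t \tag{1.1}
$$

on a fixed time interval $[0,T]$. The diffusivity $\theta>0$ is to be recovered from the first $N$ Fourier modes of one trajectory, as $N\to\infty$. The error of the natural estimators is a martingale plus a bias, divided by a weighted energy of the observed modes. This energy plays the role of the Fisher information. The main task is to find its exact growth, although $F$ couples all the modes.

### Context and Literature

The spectral approach originates in [HKR93, HR95], where the equations are linear. It was carried over to the Navier–Stokes equations in [CGH11] and to general semilinear equations in [PS20]. The version treated here is Theorem 2.11 of [Pas21]. See [Cia18] for a survey and [CHL23, GCZ26] for more recent work on nonlinear models.

The proofs in [CGH11, PS20, Pas21] share one plan. The solution is split into a Gaussian process and a remainder. The energy of the Gaussian process is found from the moments of its independent modes and a law of large numbers. The remainder is shown to be smoother, and hence negligible. In [Pas21] this involves the factorization method, Wick's formula and the strong law, as well as a stopping argument with the Burkholder–Davis–Gundy inequality. I know of no earlier proof that avoids this plan.

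The tools used below are not new.

- Itô's formula for a squared mode appears in [CGH11, PS20, Pas21], where it serves to rewrite the numerator of the estimators. It is also the starting point of the trajectory fitting estimator [CGH18]. Solving it for $\int x^2dt$ is a familiar device for the scalar Ornstein–Uhlenbeck process, and for linear equations the time-integrated energy underlies the minimum contrast estimators of [KL86, Kří20].
- Lemma 2.1 is an elementary case of the pathwise regularity theory for Hölder drivers, see [GLT06].
- The induction on regularity in Proposition 2.2 is taken from [ACP20, Pas21].
- Lemma A.1 consists of classical exponential martingale arguments, cf. [McK69, LS89].

### Main Results and Outline

The contribution is the observation that Itô's formula, applied to the nonlinear process itself, turns an *upper* bound on the solution into the *exact* asymptotics of its energy. Moreover, the martingale and the bias in the estimation error are remainder terms of the same identity. Estimating them once therefore gives both the Fisher information and the convergence rates.

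Section 2.1 states the assumptions, which are slightly weaker than those of [Pas21, Theorem 2.11]. Section 2.2 proves the upper bound. Section 2.3 contains the energy balance and the main result, Theorem 2.4. Two martingale facts are proven in Appendix A. Apart from basic Itô calculus, the only result quoted for Theorem 2.4 is Kolmogorov's continuity criterion.

Section 2.4 is a supplement that the main proof does not use. It recovers the law of the iterated logarithm [Pas21, Theorem 2.12] under the initial regularity assumed there, and it does compare with the linear equation. The other observation schemes and noise models of [Pas21] are not treated.

### A First Example

Let $dx=-\theta\lambda x\,dt+dw$ with $x(0)=0$ and a Brownian motion $w$. Itô's formula gives

$$
2\theta\lambda\int_0^Tx^2\,dt=T-x(T)^2+2\int_0^Tx\,dw .
$$

The upper bound $\sup_t\mathbb E\,x(t)^2=O(1/\lambda)$ makes the last two terms vanish in $L^1$ as $\lambda\to\infty$. Hence $2\theta\lambda\int_0^Tx^2dt\to T$. The leading term is the Itô correction, and adding a nonlinear drift does not change that correction.

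# 2 The Spectral Approach

## 2.1 The Setting

Let $H$ be a separable Hilbert space with orthonormal basis $(\Phi_k)_{k\ge1}$. Let $A$ be self-adjoint with $-A\Phi_k=\lambda_k\Phi_k$ and $0<\lambda_1\le\lambda_2\le\dots$. We write $a_N\asymp b_N$ for $a_N/b_N\to1$, and assume

$$
\lambda_k\asymp\Lambda k^\beta\qquad\text{for some }\Lambda,\beta>0 .
$$

For $s\in\mathbb R$, the space $H_s$ carries the norm $\|Z\|_s^2=\sum_k\lambda_k^s\langle Z,\Phi_k\rangle^2$, and $R(s):=L^\infty(0,T;H_s)$. The projection onto the first $N$ modes is $P_N$, and $X^N:=P_NX$.

In (1.1), let $\sigma>0$ and $\gamma>1/(2\beta)$, let $W$ be a cylindrical Wiener process, and let $F$ map a domain $D(F)\subseteq C(0,T;H)$ into $L^1(0,T;H)$. Put $B:=\sigma(-A)^{-\gamma}$. We are given an adapted weak solution $X$ with paths in $D(F)$. Its modes $x_k=\langle X,\Phi_k\rangle$ satisfy

$$
dx_k=(-\theta\lambda_kx_k+f_k)\,dt+\sigma\lambda_k^{-\gamma}dW_k , \tag{2.1}
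$$

where $f_k=\langle F(X),\Phi_k\rangle$ and the $W_k$ are independent Brownian motions. Set

$$
s^*:=1+2\gamma-1/\beta,\qquad \nu:=(1+1/\beta)/2 .
$$

Throughout, we assume that there are $\eta>0$ and $s_0<s^*$ with the following properties.

**(F)** For every $s\in[s_0,s^*)$, the map $F$ sends bounded subsets of $R(s)$ to bounded subsets of $R(s+\eta-2)$.

**(R)** Almost surely, $X\in R(s_0)$ and $X_0\in H_s$ for all $s<s^*$.

As in [Pas21], the paths $X^N$ are understood to lie in $D(F)$ wherever $F(X^N)$ appears.

We write $a_N\preceq\lambda_N^{b}$ if, almost surely, $|a_N|=o(\lambda_N^{b+\epsilon})$ for every $\epsilon>0$. Further, $b^+:=b\vee0$.

## 2.2 Spatial Regularity

For a path $Y$ with continuous modes $y_k$ and $Y_0=0$, put $Y_t:=0$ for $t<0$. Define $KY$ by

$$
\langle (KY)_t,\Phi_k\rangle:=\int_0^\infty\theta\lambda_ke^{-\theta\lambda_kr}\,\big(y_k(t)-y_k(t-r)\big)\,dr . \tag{2.2}
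$$

One deterministic estimate for $K$ handles both the drift and the noise.

**Lemma 2.1.** *Let $u\in\mathbb R$ and $0<h\le1$. If $Y:[0,T]\to H_u$ is $h$-Hölder continuous with $Y_0=0$, then $KY\in R(v)$ for all $v<u+2h$.*

*Proof.* We may assume $v=u+\delta$ with $0<\delta<2h$. The kernel in (2.2) is a probability density, and $\theta\lambda^{1+\delta}e^{-\theta\lambda r}\le Cr^{-1-\delta}$ for all $\lambda,r>0$. Jensen's inequality in each mode therefore gives, uniformly in $t$,

$$
\|(KY)_t\|_v^2\le C\int_0^\infty r^{-1-\delta}\,\|Y_t-Y_{t-r}\|_u^2\,dr\le C'\int_0^\infty r^{-1-\delta}(r\wedge T)^{2h}\,dr<\infty .\qquad\square
$$

**Proposition 2.2.** *Almost surely, $X\in R(s)$ for all $s<s^*$. Consequently, for every $p\in\mathbb R$,*

$$
\sup_{t\le T}\|X^N_t\|_p^2\preceq\lambda_N^{(p-s^*)^+}. \tag{2.3}
$$

*Proof.* Let $J_t:=\int_0^tF(X)(r)\,dr$, and let $y_k$ be the modes of $J+BW$. By (2.1), we have $(x_k-y_k)'=-\theta\lambda_k(x_k-y_k)-\theta\lambda_ky_k$. Solving this linear equation yields

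$$
X=e^{(\cdot)\theta A}X_0+K(BW)+KJ . \tag{2.4}
$$

By (R), the first term lies in $R(v)$ for all $v<s^*$.

For the second term, fix $h<1/2$ and $u<s^*-1$. The $h$-Hölder constants $\xi_k$ of $W_k$ on $[0,T]$ are identically distributed. They are square integrable by Kolmogorov's criterion [RY99, Theorem I.2.1]. We have

$$
\|BW_t-BW_r\|_u^2\le\sigma^2|t-r|^{2h}\sum_k\lambda_k^{u-2\gamma}\xi_k^2 ,
$$

and the series has finite mean because $\beta(u-2\gamma)<-1$. Letting $h\uparrow1/2$ and $u\uparrow s^*-1$ in Lemma 2.1 shows that a.s. $K(BW)\in R(v)$ for all $v<s^*$.

Now suppose $X\in R(s)$ with $s_0\le s<s^*$. By (F), $J$ is Lipschitz continuous in $H_{s+\eta-2}$, so $KJ\in R(v)$ for all $v<s+\eta$. Hence $X\in R(v)$ for all $v<(s+\eta)\wedge s^*$. Starting from $s_0$, finitely many such steps prove the first claim.

Finally, (2.3) follows from $\|P_NZ\|_p^2\le C\lambda_N^{(p-s)^+}\|Z\|_s^2$ by letting $s\uparrow s^*$. $\square$

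## 2.3 Diffusivity Estimation

For $p\in\mathbb R$, define the energy, the bias and the martingale

$$
\begin{aligned}
I_N(p)&:=\int_0^T\|X_t^N\|_p^2\,dt,\\
D_N(Z)&:=\int_0^T\big\langle(-A)^{p-1}X^N_t,\,P_NF(Z)(t)\big\rangle\,dt,\\
M^N_t&:=\sigma\sum_{k\le N}\lambda_k^{p-1-\gamma}\int_0^tx_k\,dW_k .
\end{aligned}
$$

The dependence of $D_N$ and $M^N$ on $p$ is suppressed. With $m:=p-s^*$ and $q:=2p-2-2\gamma$, we have

$$
\langle M^N\rangle_T=\sigma^2I_N(q),\qquad q-s^*=2(m-\nu). \tag{2.5}
$$

**Proposition 2.3.** *Let $m=p-s^*>0$. Then, almost surely,*

$$
I_N(p)\asymp C_pN^{\beta m},\qquad C_p:=\frac{\sigma^2T\Lambda^{p-1-2\gamma}}{2\theta\beta(p-s^*)} . \tag{2.6}
$$

*Moreover, for $Z=X$ and for $Z=X^N$,*

$$
\frac{M_T^N}{I_N(p)}\preceq\lambda_N^{-(m\wedge\nu)},\qquad\frac{D_N(Z)}{I_N(p)}\preceq\lambda_N^{-(m\wedge\frac\eta2)} . \tag{2.7}
$$

*Proof.* Apply Itô's formula to $\lambda_k^{p-1}x_k^2$ and sum over $k\le N$. This gives the energy balance

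$$
2\theta I_N(p)=\sigma^2T\sum_{k\le N}\lambda_k^{p-1-2\gamma}+\|X_0^N\|_{p-1}^2-\|X^N_T\|_{p-1}^2+2M^N_T+2D_N(X). \tag{2.8}
$$

Since $1+\beta(p-1-2\gamma)=\beta m>0$, the first term on the right is $\asymp2\theta C_pN^{\beta m}$. All other terms are controlled by (2.3).

- The two boundary terms are $\preceq\lambda_N^{(m-1)^+}$.
- By (2.5), $\langle M^N\rangle_T\preceq\lambda_N^{2(m-\nu)^+}$. Lemma A.1 (i) then gives $M_T^N\preceq\lambda_N^{(m-\nu)^+}$.
- Let $s_0\le s<s^*$. Almost surely, $X$ and all the $X^N$ lie in a bounded subset of $R(s)$. By the Cauchy–Schwarz inequality and (F),
$$
|D_N(Z)|\le T\,\|X^N\|_{R(2p-s-\eta)}\,\|F(Z)\|_{R(s+\eta-2)}\preceq\lambda_N^{(2p-s-s^*-\eta)^+/2}.
$$
Letting $s\uparrow s^*$, we obtain $D_N(Z)\preceq\lambda_N^{(m-\eta/2)^+}$.

Each of the exponents $(m-1)^+$, $(m-\nu)^+$ and $(m-\eta/2)^+$ is smaller than $m$. This proves (2.6). Dividing the last two bounds by (2.6) proves (2.7). $\square$

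Now fix a contrast parameter $\alpha\in\mathbb R$ and take $p=2+2\alpha$. The three estimators of [CGH11, PS20, Pas21] are

$$
\hat\theta^{\rm lin}_N:=-\frac{\int_0^T\langle(-A)^{1+2\alpha}X_t^N,dX_t^N\rangle}{I_N(p)},
$$

$$
\hat\theta_N^{\rm full}:=\hat\theta_N^{\rm lin}+\frac{D_N(X)}{I_N(p)},\qquad
\hat\theta_N^{\rm part}:=\hat\theta_N^{\rm lin}+\frac{D_N(X^N)}{I_N(p)} .
$$

The denominator is a.s. positive, because $x_1$ has positive quadratic variation.

**Theorem 2.4.** *Assume (F), (R) and $\alpha>\gamma-(1+1/\beta)/4$.*

*(i) Each of the three estimators converges to $\theta$ almost surely.*

*(ii) We have $N^{(1+\beta)/2}(\hat\theta_N^{\rm full}-\theta)\xrightarrow{d}\mathcal N(0,\Sigma)$, where*

$$
\Sigma=\frac{2\theta\,\big(1+\beta(2\alpha-2\gamma+1)\big)^2}{T\Lambda\,\big(1+\beta(4\alpha-4\gamma+1)\big)} .
$$

*(iii) For $\eta>1+1/\beta$, the limit in (ii) also holds for $\hat\theta_N^{\rm part}$ and $\hat\theta_N^{\rm lin}$. For $\eta\le1+1/\beta$, both estimators equal $\theta+o(N^{-a})$ almost surely, for every $a<\beta\eta/2$.*

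*Proof.* Here $m=2\alpha-2\gamma+2\nu$, so the condition on $\alpha$ says that $m>\nu$. Inserting (2.1) into the estimators and using (2.7), we get

$$
\hat\theta_N^{\rm full}-\theta=-\frac{M_T^N}{I_N(p)}\preceq\lambda_N^{-\nu},\qquad
|\hat\theta_N^{\rm part}-\hat\theta_N^{\rm full}|+|\hat\theta_N^{\rm lin}-\hat\theta_N^{\rm full}|\preceq\lambda_N^{-(m\wedge\frac\eta2)} . \tag{2.9}
$$

(i) This is immediate from (2.9).

(ii) By (2.5), $q>s^*$. So (2.6) applies to $q$ as well, and a.s. $\langle M^N\rangle_T\asymp\sigma^2C_qN^{2\beta(m-\nu)}$. Lemma A.1 (ii) and Slutsky's lemma show that $N^{\beta\nu}M_T^N/I_N(p)$ converges in distribution to a centered normal law with variance

$$
\frac{\sigma^2C_q}{C_p^2}=\frac{2\theta}{T\Lambda}\cdot\frac{(\beta m)^2}{2\beta(m-\nu)}=\Sigma .
$$

Since $\beta\nu=(1+\beta)/2$, this is the claim.

(iii) If $\eta>2\nu$, then $m\wedge\frac\eta2>\nu$. The differences in (2.9) are then a.s. $o(N^{-\beta\nu})$, and (ii) carries over. If $\eta\le2\nu$, both bounds in (2.9) are $\preceq\lambda_N^{-\eta/2}$, which gives the stated rate. $\square$

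**Remark 2.5.**

(i) Theorem 2.4 contains [Pas21, Theorem 2.11]. Condition $(F_{s,\eta})$ there requires $\|F(Z)\|_{R(s+\eta+\epsilon-2)}\le g(\|Z\|_{R(s)})$ for some $\epsilon>0$ and a monotone, locally bounded $g$. This implies (F). The inequality $s_0<s^*$ is implicit in that theorem and explicit in [Pas21, Proposition 2.8].

(ii) In [Pas21] the initial value lies in $H_{s^*+\eta}$, whereas (R) asks only for $X_0\in H_s$ with $s<s^*$. The reason is that no part of the solution has to be smoother than the solution itself.

(iii) The bounds (2.7) need only $m>0$. Hence part (i) of the theorem holds for all $\alpha>\gamma-(1+1/\beta)/2$.

## 2.4 The Law of the Iterated Logarithm

This supplement uses three further classical results. Put $\varphi(t):=\sqrt{2t\ln\ln t}$, and let $w$ denote a standard Brownian motion.

- A continuous local martingale $L$ with $L_0=0$ and $\langle L\rangle_\infty=\infty$ has the form $w(\langle L\rangle)$ (Dambis–Dubins–Schwarz, [RY99, Chapter V]).
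- Almost surely, $\limsup_{t\to\infty}w(t)/\varphi(t)=1$ (Khinchin, [RY99, Chapter II]).
- Almost surely, the functions $r\mapsto w(nr)/\varphi(n)$, $n\ge3$, form a relatively compact subset of $C[0,1]$ (Strassen, [Str64]).

**Theorem 2.6.** *In the setting of Theorem 2.4, let in addition $X_0\in H_{s^*+\eta}$ a.s. Then, almost surely,*

$$
\limsup_{N\to\infty}\frac{N^{(1+\beta)/2}}{\sqrt{\ln\ln N}}\big(\hat\theta_N^{\rm full}-\theta\big)=\sqrt{2\Sigma}.
$$

*For $\eta>1+1/\beta$, the other two estimators satisfy the same relation.*

*Proof.* The process $\bar X:=K(BW)$ solves (1.1) with $F=0$ and $X_0=0$. Let $\bar M^N$ be its martingale. By (2.4) and Lemma 2.1, $X-\bar X\in R(v)$ for all $v<s^*+\eta$. Hence $\langle M^N-\bar M^N\rangle_T\preceq\lambda_N^{(2(m-\nu)-\eta)^+}$, and Lemma A.1 (i) gives a.s.

$$
M_T^N-\bar M_T^N=o\big(N^{\beta(m-\nu)}\big). \tag{2.10}
$$

The $k$-th summand of $\bar M^N$ is driven by $W_k$ alone. Run these independent martingales one after another, each for time $T$. The result is a continuous local martingale $L$ with $L_{NT}=\bar M_T^N$. By (2.6) for $\bar X$,

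$$
V_N:=\langle L\rangle_{NT}\asymp\sigma^2C_qN^{2\beta(m-\nu)} .
$$

Thus $-\bar M_T^N=w(V_N)$ for a Brownian motion $w$.

Since $V_{N-1}/V_N\to1$, the equicontinuity in Strassen's theorem, used with $n=\lceil V_N\rceil$, shows that the oscillation of $w$ on $[V_{N-1},V_N]$ is $o(\varphi(V_N))$. Khinchin's law therefore gives $\limsup_Nw(V_N)/\varphi(V_N)=1$. Now combine this with (2.6), (2.9), (2.10) and $\ln\ln V_N\asymp\ln\ln N$. $\square$

# Appendix A Limit Theorems

**Lemma A.1.** *Let $M^N$, $N\ge1$, be continuous local martingales on $[0,T]$ that start at zero, and let $v_N>0$ be deterministic.*

*(i) If a.s. $\langle M^N\rangle_T=O(v_N^2)$, then a.s. $M_T^N=O(v_N\ln N)$.*

*(ii) If $\langle M^N\rangle_T/v_N^2\to1$ in probability, then $M_T^N/v_N\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* After dividing by $v_N$, we may assume $v_N=1$.

(i) The positive local martingales $\exp(\pm M^N-\frac12\langle M^N\rangle)$ have expectation at most one. So the two series $\sum_NN^{-2}\exp(\pm M_T^N-\frac12\langle M^N\rangle_T)$ converge a.s., and their terms are eventually at most one. Thus $|M_T^N|\le\frac12\langle M^N\rangle_T+2\ln N$ for large $N$.

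(ii) Stopping $M^N$ when its quadratic variation reaches $2$ changes it only on an event of probability tending to zero. So assume $\langle M^N\rangle_T\le2$. For $z\in\mathbb R$, the local martingale $\exp(izM^N+\frac{z^2}2\langle M^N\rangle)$ is then bounded and has expectation one. By bounded convergence,

$$
\big|e^{z^2/2}\,\mathbb E\,e^{izM_T^N}-1\big|\le\mathbb E\,\big|e^{z^2/2}-e^{z^2\langle M^N\rangle_T/2}\big|\to0 .\qquad\square
$$
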